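# A Sharp Threshold for Safe Reinforcement Learning with Unsafe States Under Instantaneous Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In safety-critical Reinforcement Learning (RL), an agent must stay away from states in which every action violates a constraint. For linear mixture MDPs with instantaneous hard constraints, Shi, Liang and Shroff state a $\mathrm{poly}(d,H)\sqrt K$ regret bound, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. Their star-convexity assumption lets the agent regain its safety margin in a single step. We determine how far this can be relaxed. Suppose that every possible transition has probability at least $q$, and that the margin can be multiplied by up to $\lambda$ per step. For fixed $q$, we prove that regret $\tilde O(\mathrm{poly}(d,H)\sqrt K)$ is achievable without violations **if and only if $q\lambda^2\ge1$**. Below this threshold, if past transitions are forgotten at rate $\delta$ and $H$ is at least of order $\log K$, the minimax regret grows as $K^{1-\theta}$ with
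$$\theta=\frac{\log(\lambda/\delta)}{\log(1/(q\delta^2))}<\frac12 .$$
Thus no contraction rate $\delta>0$ restores the square-root rate. Our lower bound and our algorithm match in $K$, $d$ and the safety margin, up to a factor $\tilde O(H)$.

## 1 Introduction

An instantaneous hard constraint must hold at every step of every episode, including those spent learning. If each state has a known safe action, the learner can decide how cautious to be after it sees where it is. Square-root regret is then achievable with linear features [2, 3].

Physical systems often do not allow this. A vehicle needs time to brake, and a generator has a ramp limit. Such systems have *unsafe states*, where it is already too late. The learner must therefore keep a reserve for situations that lie several random transitions ahead and that it has seldom seen.

Shi, Liang and Shroff [1] introduced a linear mixture model for this problem. They state a regret bound $\tilde O(dH^3\sqrt{dK}/\Delta_c)$, where $\Delta_c$ is a safety margin, and a lower bound $\tilde\Omega(\max\{dH\sqrt K,H/\Delta_c^2\})$. This suggests that unsafe states are no more expensive than unsafe actions. However, their Assumption 2 imposes star convexity around a strictly safe feature at *every* state. Each state then has an action close to that feature, so the agent can brake instantly and no state is actually unsafe.

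This leads to our question: *how quickly must an agent be able to regain its safety margin for square-root regret to remain possible, and what is the optimal regret when it is slower?*

### 1.1 Our Contributions

We answer both parts in terms of three parameters, defined formally in Sections 2 and 4:

- $q$ is a lower bound on the nonzero transition probabilities. We treat it as a constant, for example $1/2$.
- $\lambda\ge1$ is the *recovery rate*, the factor by which the agent can enlarge its slack in one step.
- $\delta\in(0,1]$ is the rate at which the features forget earlier transitions. It plays the role of the Lipschitz constant in [1], and $\delta=1$ means that nothing is assumed.

Let $\Delta$ be the margin of a known safe policy, let $n=K\Delta^2/d^2\ge1$, and let $\theta$ be as in the abstract. Up to a factor $\tilde O(H)$, the minimax regret of safe algorithms is as follows.

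| Regime | Minimax regret |
|---|---|
| $q\lambda^2\ge1$ | $dH\sqrt K/\Delta$ |
| $q\lambda^2<1$ and $n\le(q\delta^2)^{-(H-1)}$ | $H(d/\Delta)^{2\theta}K^{1-\theta}$ |
| $q\lambda^2<1$ and $n>(q\delta^2)^{-(H-1)}$ | $(q\lambda^2)^{-(H-1)/2}\,dH\sqrt K/\Delta$ |

For example, when transitions are fair coin flips, the threshold is $\lambda=\sqrt2$. With $\lambda=2^{1/3}$ and $\delta=1$, the regret grows as $K^{2/3}$ for exponentially many episodes, even though the model is linear and $d$ can be $4$.

The intuition is a race between two rates. A state $m$ steps ahead may be seen in only a $q^m$ fraction of the episodes, so its estimation error is $q^{-m/2}$ times larger. Slack reserved now can grow by $\lambda^m$ before that state is reached.

Our algorithm combines two ideas. **Idea I:** *planning inside certified subgraphs*, which we take from [1]. **Idea II:** *a single local stopping bonus*, which replaces the look-ahead and backward bonuses of [1].

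The analysis faces two difficulties. **Difficulty I:** *braking changes the transition probabilities*, because costs and transitions share their features. **Difficulty II:** *slack is dictated by the worst future branch, while information comes only from the realized branch.* Our main technical step is a maximal inequality that bounds the expected slack by the expected information.

### 1.2 Related Work

**Instantaneous constraints with a safe action at every state:** Safe linear bandits are studied in [4, 5] and safe linear MDPs in [2, 3]. We borrow their device of shrinking an optimal decision toward a safe one. Here the amounts of shrinkage at different steps are coupled.

**Unsafe states with violations allowed:** Xiong, Du and Huang [6] obtain square-root regret and square-root violation in tabular MDPs. Zuo, Stradi, Xue and Vakili [7] give instance-dependent bounds. Their identification complexity divides by transition probabilities along a path, so it already reflects the difficulty of seldom-visited states. Their worst-case regret remains $\tilde O(\sqrt K)$, and the learner may enter unsafe states.

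**Unsafe states without violations:** Besides [1], safe exploration with deterministic transitions is studied in [8].

**Lower bounds:** The bounds in [1, 5] are the maximum of a square-root term and a margin term. For constraints on expected cumulative costs, bounds of order $\sqrt K$ divided by the margin are known [9, 10]. We know of no earlier bound in which a recovery rate determines the exponent of $K$.

**Analogous phenomena:** On a uniform $b$-ary tree our threshold reads $b\lambda^{-2}=1$, which has the form of the Kesten–Stigum threshold [11]. For $\lambda=1$ and $\delta<1$, our exponent is $(D+1)/(D+2)$ with $D=\log q/\log\delta$, as for Lipschitz bandits in dimension $D$ [12]. Our proofs use neither result.

## 2 Problem Formulation

### 2.1 Linear Mixture MDPs Under Instantaneous Hard Constraints

There are $K$ episodes of $H$ steps, each starting from $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known. As in [1], the possible next states are also known. We label them by a finite set $\mathcal W$ of *outcomes*: the successors of $(s,a)$ at step $h$ are the distinct states $f_h(s,a,w)$, $w\in\mathcal W$.

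Each transition has a known feature $\phi_h(s,a,w)\in\mathbb R^d$ of norm at most $1$. Its probability and its safety value are
$$P_h(w\mid s,a)=\langle\mu_h,\phi_h(s,a,w)\rangle\ge q,\qquad c_h(s,a,w)=\langle\gamma_h,\phi_h(s,a,w)\rangle\in[0,1],$$
where $\mu_h$ and $\gamma_h$ are unknown and have norm at most $L$. In particular, $|\mathcal W|\le1/q$.

After each action, the learner observes the outcome and its safety value plus conditionally $1$-subGaussian noise. For a known threshold $\bar c$, it must satisfy
$$c_h(s_h^k,a_h^k,w_h^k)\le\bar c\quad\text{for all steps }h\text{ and episodes }k.\tag{1}$$

### 2.2 Subgraphs and Performance Metric

A policy $\pi$ chooses each action as a function of the earlier outcomes in the episode. Its subgraph unrolls into a tree whose branches are the words $\mathbf w=(w_1,\dots,w_H)$. We write $\phi_h^\pi(\mathbf w)$, $c_h^\pi(\mathbf w)$ and $r_h^\pi(\mathbf w)$ for the step-$h$ quantities on a branch, and $\mathbb E^\pi$ for the expectation over branches.

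The policy is *safe* if $c_h^\pi(\mathbf w)\le\bar c$ for all $h$ and $\mathbf w$. Its value is $V^\pi=\mathbb E^\pi\sum_hr_h^\pi$. Let $\pi^*$ be an optimal safe policy, with value $V^*$. An algorithm that plays $\pi^1,\dots,\pi^K$ has regret
$$R=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big).$$
We assume throughout that $\pi^*$ exists and that maxima in value iteration are attained by measurable selections.

## 3 A Near-Optimal Safe Algorithm

We start from a known safe policy, called the seed.

**Assumption 1 (Known seed).** A known policy has step-$h$ feature $\phi_h^0(w_h)$, depending only on the current outcome. Its safety values $c_h^0(w_h)$ are known and are at most $\bar c-\Delta$, where $\Delta\in(0,1]$.

A single seed feature per step, as in [1], is the case where $\phi_h^0$ is constant. We call $x_h(s,a,w)=\phi_h(s,a,w)-\phi_h^0(w)$ the *centered feature*. For a failure probability $p\in(0,1)$, set
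$$\iota=\log\frac{4H(1+4KL^2)}p,\qquad \nu=\frac{d\iota}{L^2},\qquad\beta=3\sqrt{d\iota}.$$

**Algorithm 1 (LSVI-STOP, with parameter $M\ge0$).** In episode $k$, let $\mathcal S_{H+1}^k$ contain all states and let $V_{H+1}^k=0$. Run Steps 1–4 for $h=H,\dots,1$, and then Step 5.

*Step-1: Estimate the safety values.* Let $\Lambda_h^k=\nu I+\sum_{\tau<k}x_h^\tau(x_h^\tau)^\top$, where $x_h^\tau$ is the realized centered feature. Let $\hat\gamma_h^k$ be the ridge estimate whose responses are the observed safety values minus $c_h^0(w_h^\tau)$. With $x=x_h(s,a,w)$, put
$$\tilde c_h^k(s,a,w)=c_h^0(w)+\langle\hat\gamma_h^k,x\rangle+\beta\|x\|_{(\Lambda_h^k)^{-1}},\qquad u_h^k(s,a,w)=\min\Big\{1,\frac{2\beta}\Delta\|x\|_{(\Lambda_h^k)^{-1}}\Big\}.$$

*Step-2: Certify actions and states.* Let $\mathcal A_h^k(s)$ contain the actions for which $\tilde c_h^k(s,a,w)\le\bar c$ and $f_h(s,a,w)\in\mathcal S_{h+1}^k$ for all $w$. Let $\mathcal S_h^k=\{s:\mathcal A_h^k(s)\ne\emptyset\}$.

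*Step-3: Estimate the transitions.* Maintain a second ridge regression with regularizer $\nu$, Gram matrix $\Sigma_h^k$ and estimate $\hat\mu_h^k$. Episode $\tau$ contributes the regressor $\phi_h(s_h^\tau,a_h^\tau,\bar w)$ and the response $\mathbf 1\{w_h^\tau=\bar w\}$, where $\bar w$ maximizes $\|\phi_h(s_h^\tau,a_h^\tau,w)\|_{(\Sigma_h^\tau)^{-1}}$ over $w$. Let $\mathcal P_h^k(s,a)$ contain the distributions $P$ on $\mathcal W$ such that, for all $w$,
$$P(w)\ge q,\qquad|P(w)-\langle\hat\mu_h^k,\phi_h(s,a,w)\rangle|\le\beta\|\phi_h(s,a,w)\|_{(\Sigma_h^k)^{-1}}.$$
If there are none, let it contain only the uniform distribution.

*Step-4: Update the values.* For $a\in\mathcal A_h^k(s)$, abbreviate $u_w=u_h^k(s,a,w)$ and put
$$Q_h^k(s,a)=r_h(s,a)+\max_{P\in\mathcal P_h^k(s,a)}\sum_wP(w)\Big[u_w^2(H+M)+(1-u_w^2)V_{h+1}^k(f_h(s,a,w))\Big].\tag{2}$$
Let $V_h^k(s)=\max_{a\in\mathcal A_h^k(s)}Q_h^k(s,a)$.

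*Step-5: Act.* Play the greedy policy $\pi^k$.

**Idea I: Planning inside certified subgraphs.** Call a policy *certified* if $\tilde c_h^k\le\bar c$ on all its transitions. Backward induction shows that these are exactly the policies that always choose from the sets $\mathcal A_h^k$. The seed has $x=0$ and is always certified, so $s_1\in\mathcal S_1^k$.

**Idea II: A local stopping bonus.** In (2), the planner imagines that each transition ends the episode with probability $u_w^2$ and pays $H+M$. This is a soft version of the fictitious rewarding state in R-max [13], combined with the optimistic choice of kernel from [14]. Along a branch, the total stopping probability is
$$B=1-\prod_{h=1}^H(1-u_h^2),\qquad\text{and}\qquad\max_hu_h^2\le B\le\min\Big\{1,\sum_hu_h^2\Big\}.\tag{3}$$
We use $B$ to measure the information gained in an episode. It involves only visited transitions, so the elliptical potential lemma controls its sum over episodes.

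## 4 Theoretical Results

We first define the recovery rate. A *schedule* is a family $\epsilon_h(\mathbf w)\in[0,1]$, with $\epsilon_h$ depending only on $w_1,\dots,w_{h-1}$, such that
$$\epsilon_h\le\epsilon_{h+1}\le\lambda\epsilon_h.$$
The *slack* $\epsilon_h$ is the fraction of the way from the optimal policy to the seed.

**Assumption 2 (Star convexity with recovery rate $\lambda$).** For each schedule $\epsilon$ there is a policy $\pi^\epsilon$ such that, at every step of every branch,
$$x_h^{\pi^\epsilon}=(1-\epsilon_h)x_h^{\pi^*},\qquad r_h^{\pi^\epsilon}\ge r_h^{\pi^*}-\epsilon_h.$$

For $\lambda=1$, this only asks that the whole optimal subgraph can be shrunk at the start. Larger $\lambda$ lets the agent react to what it sees. The growth condition is typical of saturated actuators. For instance, if $z_{h+1}=\lambda z_h-a_h$ with $a_h\le\lambda-1$, then the distance to the point of no return $z=1$ obeys $1-z_{h+1}\le\lambda(1-z_h)$.

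**Assumption 3 (Fading memory at rate $\delta$).** If $\delta=1$, nothing is assumed. If $0<\delta<1$, then for all $1\le j<h\le H$ and all words that agree in positions $h-j+1,\dots,h$,
$$L\|x_h^{\pi^*}(\mathbf w)-x_h^{\pi^*}(\mathbf w')\|_2\le\Delta\delta^j.$$

This is our counterpart of the Lipschitz-transition condition in [1]. A difference created by a random transition starts at the scale of the margin and contracts by $\delta$ per step.

Define
$$\theta=\begin{cases}1/2,&q\lambda^2\ge1,\\[1mm] \dfrac{\log(\lambda/\delta)}{\log(1/(q\delta^2))},&q\lambda^2<1,\end{cases}\qquad\kappa=\max\{1,(q\lambda^2)^{-(H-1)/2}\},\qquad\psi(z)=\min\{z^\theta,\kappa\sqrt z\}.$$
Recall that $n=K\Delta^2/d^2$. The entries of the table in Section 1.1 are the values of $HK\psi(1/n)$.

### 4.1 Performance Guarantees and a Matching Lower Bound

**Theorem 1 (Safety).** Under Assumption 1, for any $M\ge0$, all policies played by LSVI-STOP are safe with probability at least $1-p$.

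**Theorem 2 (Regret).** Let Assumptions 1–3 hold. Set $\Gamma=48H^{3/2}/q$, $z_0=864H\iota^2/(q^2n)$ and $M=\Gamma\psi(z_0)/z_0$. With probability at least $1-p$, all policies played by LSVI-STOP are safe and
$$R\le\frac{98H^{3/2}}qK\psi(z_0)\le\frac{3000\,\iota}{q^2}H^2K\psi(1/n).$$

Our main result is that this rate is unavoidable for every $\lambda$ and $\delta$.

**Theorem 3 (A lower bound).** Let $d\ge4$, $H\ge1$, $q,\Delta\in(0,1/2]$, $\lambda\ge1$, $\delta\in(0,1]$ and $K\ge d^2/\Delta^2$. There is a finite family of instances satisfying Assumptions 1–3, with $L=3$, that has the following property. Any algorithm that satisfies (1) with probability at least $3/4$ on each instance has, on one of them,
$$\mathbb E R\ge\frac{\sqrt q}{240}HK\psi(1/n).$$

The lower bound holds for randomized algorithms and with known transition probabilities. It requires safety only on realized transitions. The features and rewards of the instances do not depend on $K$. When $1/q$ is an integer, the instances can be chosen so that the parameter $\Delta_c$ of [1] equals $\Delta$.

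Taking $p=1/K$ in Theorem 2 gives an expected regret within a factor $O(H\iota/q^{5/2})$ of Theorem 3. This proves the table in Section 1.1. If $q\lambda^2<1$, a horizon $H=O(\log K)$ already forces regret $\Omega(K^{1-\theta})$. No bound of the form $\tilde O(\mathrm{poly}(d,H,1/\Delta)\sqrt K)$ is then possible.

Our instances do not allow instant braking, so they do not satisfy Assumption 2 of [1]. Theorem 3 therefore limits how far the theorem of [1] can be extended, and is not a counterexample to its literal statement.

Finally, the threshold does not depend on features being shrunk along straight lines.

**Theorem 4 (Beyond star convexity).** Theorem 2 with $\delta=1$ remains true if Assumption 2 is replaced by the following. For each schedule $\epsilon$ there is a policy $\pi^\epsilon$ such that:

- (a) $c_h^{\pi^\epsilon}\le\bar c-\Delta\epsilon_h$ at every step of every branch;
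- (b) $V^{\pi^\epsilon}\ge V^*-2H^{3/2}q^{-1/2}\,\mathbb E^{\pi^\epsilon}\epsilon_H$;
- (c) $x_h^{\pi^\epsilon}(\mathbf w)$ is continuous in $\epsilon$ and vanishes when $\epsilon_h(\mathbf w)=1$.

### 4.2 Proof Sketch for Theorem 2

Let $\mathcal E$ be the event that $\|\hat\gamma_h^k-\gamma_h\|_{\Lambda_h^k}\le\beta$ and $\|\hat\mu_h^k-\mu_h\|_{\Sigma_h^k}\le\beta$ for all $h$ and $k$. The proof has three steps, each proved in full in the appendix.

**Step-I: Bounding the cost of slack.** The first lemma handles Difficulty I.

**Lemma 1 (Cost of slack).** Under Assumptions 1 and 2, every schedule satisfies
$$V^*-V^{\pi^\epsilon}\le2H^{3/2}q^{-1/2}\,\mathbb E^{\pi^\epsilon}\epsilon_H.$$

**Step-II: Bounding slack by information.** For Difficulty II, we use the schedule that brakes as late as possible. Whenever it brakes, some future transition is uncertain enough to make this necessary, and the agent has a quantifiable chance of observing that transition or a similar one.

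**Lemma 2 (Slack and information).** Under Assumptions 1–3 and on $\mathcal E$, each episode has a schedule $\epsilon$ such that $\pi^\epsilon$ is certified and
$$\mathbb E^{\pi^\epsilon}\epsilon_H\le24q^{-1/2}\,\psi\big(\mathbb E^{\pi^\epsilon}B\big).$$

**Step-III: Relating information to the planned value.** Let $\tilde{\mathbb E}_k$ denote the expectation under $\pi^k$ and the maximizing kernels in (2).

**Lemma 3 (Planned value).** On $\mathcal E$, every certified policy $\pi$ satisfies
$$V^\pi+M\,\mathbb E^\pi B\le V_1^k(s_1)\le\tilde{\mathbb E}_k\Big[\sum_hr_h+(H+M)B\Big].$$

The three lemmas give $V_1^k(s_1)\ge V^*-\Gamma\psi(z_0)$. It then remains to bound the total information over the $K$ episodes.

## 5 Conclusion

With unsafe states, square-root regret with polynomial dependence on the horizon is possible exactly when the recovery rate is at least $q^{-1/2}$. Below this threshold, fading memory improves the exponent of $K$ but never brings it to $1/2$. We have not closed the remaining factor of $H$ or the polynomial factors in $1/q$. Our algorithm also uses $\lambda$ and $\delta$ to tune $M$, although its safety does not depend on them. Whether the optimal regret is attainable without knowing them remains open.

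## Appendix A: Proof of Theorem 1

We use the following facts from [15, Theorem 2 and Lemmas 10–11]. Consider ridge regression with regularizer $\nu$, a parameter $\gamma$ of norm at most $L$, predictable regressors $x_k$ of norm at most $2$, and conditionally $1$-subGaussian noise. Let $\Lambda_k$ and $\hat\gamma_k$ use the first $k-1$ samples. With probability at least $1-p'$, for all $k\le K$,
$$\|\hat\gamma_k-\gamma\|_{\Lambda_k}\le\sqrt{2\log(1/p')+d\log(1+4K/(d\nu))}+\sqrt\nu L.\tag{4}$$
Moreover, deterministically,
$$\sum_{k\le K}\min\{1,\|x_k\|^2_{\Lambda_k^{-1}}\}\le2d\log(1+4K/(d\nu))\le2d\iota.\tag{5}$$

Take $p'=p/(4H)$. The right side of (4) is at most $(\sqrt2+1)\sqrt{d\iota}\le\beta$. Both of our regressions meet the hypotheses. In Step-3, $\bar w$ is determined before the outcome is drawn, and the response is Bernoulli. A union bound gives $\Pr(\mathcal E)\ge1-p/2$.

On $\mathcal E$, the Cauchy–Schwarz inequality gives
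$$c_h\le\tilde c_h^k\le c_h+2\beta\|x_h\|_{(\Lambda_h^k)^{-1}},\qquad P_h(\cdot\mid s,a)\in\mathcal P_h^k(s,a).\tag{6}$$
Each $\pi^k$ is certified, so it is safe on $\mathcal E$. ∎

## Appendix B: Proof of Lemma 1

Let $P_h^*$ and $P_h^0$ be the conditional laws of $w_h$ given the earlier outcomes, under $\pi^*$ and under the seed. For $\tau\in[0,1]$, let $\mathbb P_\tau$ be the law on words with conditional laws
$$(1-\min\{\epsilon_h,\tau\})P_h^*+\min\{\epsilon_h,\tau\}P_h^0.$$
All their entries are at least $q$. The law $\mathbb P_0$ is that of $\pi^*$. By linearity in the features, $\mathbb P_1$ is that of $\pi^\epsilon$.

Fix $\tau<\tau'$. The kernels of $\mathbb P_\tau$, $\mathbb P_{\tau'}$ and $\mathbb P_1$ coincide before the first step at which $\epsilon_h>\tau$. Since $\epsilon_h$ is determined before $w_h$ is drawn, such a step occurs with probability $\mathbb P_1(\epsilon_H>\tau)$ under all three laws, and the prefix leading to it has the same law.

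From that step on, $\mathrm{KL}\le\chi^2$ bounds the divergence between the kernels of $\mathbb P_\tau$ and $\mathbb P_{\tau'}$ by $2(\tau'-\tau)^2/q$ per step. Applying the chain rule and Pinsker's inequality conditionally on the prefix gives
$$\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le\mathbb P_1(\epsilon_H>\tau)\,(\tau'-\tau)\sqrt{H/q}.$$
Sum over a partition of $[0,1]$ and let its mesh tend to zero. We obtain
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{H/q}\;\mathbb E^{\pi^\epsilon}\epsilon_H.$$
Finally, $\sum_hr_h^{\pi^*}\in[0,H]$ and $\sum_hr_h^{\pi^\epsilon}\ge\sum_hr_h^{\pi^*}-H\epsilon_H$ on every branch. Hence $V^*-V^{\pi^\epsilon}\le H(1+\sqrt{H/q})\,\mathbb E^{\pi^\epsilon}\epsilon_H$, which proves the lemma. ∎

## Appendix C: Proof of Lemma 2

We need two properties of $\psi$. First, it is nondecreasing, and since $\theta\le1/2$,
$$\psi(Cz)\le\sqrt C\,\psi(z)\qquad(C\ge1).\tag{7}$$
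Second, for integers $0\le\ell\le H-1$,
$$\lambda^{-\ell}\min\Big\{\delta^\ell,\sqrt{z/q^\ell}\Big\}\le\psi(z).\tag{8}$$
Indeed, the left side is at most $(q\lambda^2)^{-\ell/2}\sqrt z\le\kappa\sqrt z$, which settles the case $q\lambda^2\ge1$. Otherwise, also bound the minimum by the geometric mean with weights $1-2\theta$ and $2\theta$. This gives $[(\delta/\lambda)(q\delta^2)^{-\theta}]^\ell z^\theta=z^\theta$.

**(i) The schedule.** Fix the episode $k$ and put
$$U_t(\mathbf w)=\frac{2\beta}\Delta\|x_t^{\pi^*}(\mathbf w)\|_{(\Lambda_t^k)^{-1}},\qquad e_t=\frac{U_t}{1+U_t}.$$
Writing $\mathbf w_{<i}=(w_1,\dots,w_{i-1})$, define
$$g_i(\mathbf w)=\max\big\{\lambda^{-(t-i)}e_t(\mathbf w'):\ i\le t\le H,\ \mathbf w'_{<i}=\mathbf w_{<i}\big\},\qquad\epsilon_h=\max_{i\le h}g_i.\tag{9}$$
The quantity $g_i$ depends only on $\mathbf w_{<i}$, and $g_{i+1}\le\lambda g_i$. Hence $\epsilon$ is a schedule. Also $\epsilon_h\ge e_h$, which is equivalent to $(1-\epsilon_h)U_h\le\epsilon_h$. By (6), on every transition of $\pi^\epsilon$,
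$$\tilde c_h^k\le(1-\epsilon_h)\bar c+\epsilon_h(\bar c-\Delta)+\Delta(1-\epsilon_h)U_h\le\bar c.$$
So $\pi^\epsilon$ is certified.

**(ii) Braking implies information.** Let $I_i=\mathbb E^{\pi^\epsilon}[B\mid\mathbf w_{<i}]$. We claim that
$$\epsilon_i(\mathbf w)=g_i(\mathbf w)\quad\Longrightarrow\quad g_i(\mathbf w)\le12q^{-1/2}\psi(I_i(\mathbf w)).\tag{10}$$

Let $(t,\mathbf w')$ attain the maximum defining $g_i(\mathbf w)$. Put $m=t-i$ and $e=e_t(\mathbf w')=\lambda^mg_i$. Every word $\mathbf w''$ that extends $\mathbf w_{<i}$ satisfies
$$\epsilon_t(\mathbf w'')\le\lambda^m\epsilon_i(\mathbf w)=e.\tag{11}$$

Let $\ell$ be the largest integer in $\{0,\dots,m\}$ with $e\le12\delta^\ell$. It exists because $e\le1$. Consider the extensions $\mathbf w''$ that agree with $\mathbf w'$ in positions $t-\ell,\dots,t$. Given $\mathbf w_{<i}$, they have total probability at least $q^{\ell+1}$. Each satisfies $U_t(\mathbf w'')\ge U_t(\mathbf w')/2$, for one of two reasons:

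- If $\ell=m$, the two words agree through position $t$.
- If $\ell<m$, then $e>12\delta^{\ell+1}$, so $\delta<1$ and Assumption 3 applies with $j=\ell+1$. Since $\Lambda_t^k\succeq\nu I$ and $\beta/\sqrt\nu=3L$,
$$|U_t(\mathbf w'')-U_t(\mathbf w')|\le6\delta^{\ell+1}<e/2\le U_t(\mathbf w')/2.$$

By (11) and the identity $(1-e)U_t(\mathbf w')=e$, on these branches of $\pi^\epsilon$ we have
$$u_t=\min\{1,(1-\epsilon_t(\mathbf w''))U_t(\mathbf w'')\}\ge e/2.$$
Thus (3) gives $I_i\ge q^{\ell+1}e^2/4$. Combining the two upper bounds on $e$,
$$g_i\le\lambda^{-\ell}e\le12\lambda^{-\ell}\min\Big\{\delta^\ell,\sqrt{I_i/q^{\ell+1}}\Big\}.\tag{12}$$
Now (8) with $z=I_i/q$, followed by (7), proves (10).

**(iii) The maximal inequality.** On each branch, choose $i$ to maximize $g_i$. Then $\epsilon_H=\epsilon_i=g_i$, so (10) gives
$$\epsilon_H\le12q^{-1/2}\psi(I^*),\qquad I^*=\max_iI_i.$$
The sequence $(I_i)$ is a nonnegative martingale with $I_1=\mathbb E^{\pi^\epsilon}B$. If $I_1=0$, then $I^*=0$ and we are done. Otherwise, Doob's inequality gives $\Pr(I^*\ge y^2I_1)\le y^{-2}$, and so
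$$\mathbb E^{\pi^\epsilon}\sqrt{I^*/I_1}\le1+\int_1^\infty y^{-2}\,dy=2.$$
Since $I^*\ge I_1$, (7) yields $\mathbb E^{\pi^\epsilon}\psi(I^*)\le2\psi(I_1)$. ∎

## Appendix D: Proof of Lemma 3

Along a branch, let $\sigma_h=\prod_{t<h}(1-u_t^2)$. Unrolling (2) for a fixed policy and fixed kernels gives the expectation of
$$Y=\sum_h\sigma_h\big(r_h+u_h^2(H+M)\big)=\sum_h\sigma_hr_h+(H+M)B.$$
Since $1-B\le\sigma_h\le1$ and $0\le\sum_hr_h\le H$,
$$\sum_hr_h+MB\le Y\le\sum_hr_h+(H+M)B.$$
By construction, $V_1^k(s_1)=\tilde{\mathbb E}_kY$. A certified policy $\pi$ uses only actions in $\mathcal A_h^k$, and by (6) the true kernels are feasible in (2). The update is monotone in $V_{h+1}^k$, so backward induction gives $V_1^k(s_1)\ge\mathbb E^\pi Y$. ∎

## Appendix E: Proof of Theorem 2

The second inequality follows from (7), because $98\sqrt{864}<3000$. If $z_0\ge1$, the first follows from $R\le HK$. So assume $z_0<1$.

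**(i) Near-optimism.** Monotonicity and (7) give $\psi(z)\le\psi(z_0)(1+z/z_0)$ for all $z\ge0$. On $\mathcal E$, take the schedule of Lemma 2 and let $z=\mathbb E^{\pi^\epsilon}B$. Lemmas 1–3 yield
$$V_1^k(s_1)\ge V^*-\Gamma\psi(z)+Mz\ge V^*-\Gamma\psi(z_0).\tag{13}$$

**(ii) Total information.** Let $J=72Hd^2\iota^2$, let $B_k$ be the realized value of $B$ in episode $k$, and let
$$\omega_h^k=\min\Big\{1,2\beta\max_w\|\phi_h(s_h^k,a_h^k,w)\|_{(\Sigma_h^k)^{-1}}\Big\}.$$
By (3) and (5),
$$\sum_kB_k\le J/\Delta^2,\qquad\sum_{k,h}(\omega_h^k)^2\le J.$$

A random variable $X\in[0,1]$ satisfies $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. So for an adapted sequence $X_k\in[0,1]$, the process $\exp\sum_k(\mathbb E[X_k\mid\text{past}]/2-X_k)$ is a supermartingale. By Markov's inequality, with probability at least $1-p/(4H)$,
$$\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2\iota.$$
Apply this to $B_k$ and to $H^{-1}\sum_h(\omega_h^k)^2$. With probability at least $1-p$, the event $\mathcal E$ holds together with
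$$\sum_k\mathbb E^{\pi^k}B\le3J/\Delta^2,\qquad\sum_k\mathbb E^{\pi^k}\sum_h(\omega_h^k)^2\le3J.\tag{14}$$
We work on this event.

**(iii) Change of measure.** Let $D_k$ be the KL divergence of the true law of the word under $\pi^k$ from its planned law. The true and planned kernels differ by at most $\omega_h^k$ in each of at most $1/q$ entries, and all entries are at least $q$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$D_k\le q^{-2}\,\mathbb E^{\pi^k}\sum_h(\omega_h^k)^2,\qquad\text{so}\qquad\sum_kD_k\le3J/q^2.$$

For probability mass functions $P$ and $\tilde P$, we have $\tilde P\le2P+2(\sqrt{\tilde P}-\sqrt P)^2$ pointwise, and $\sum(\sqrt{\tilde P}-\sqrt P)^2\le\mathrm{KL}(P\|\tilde P)$. Since $B\in[0,1]$, it follows from (14) that
$$\sum_k\tilde{\mathbb E}_kB\le2\sum_k\mathbb E^{\pi^k}B+2\sum_kD_k\le\frac{12J}{q^2\Delta^2}=Kz_0.$$
Pinsker's inequality and the Cauchy–Schwarz inequality also give
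$$\sum_k\Big(\tilde{\mathbb E}_k\sum_hr_h-V^{\pi^k}\Big)\le H\sum_k\sqrt{D_k/2}\le HK\sqrt{z_0}.$$

**(iv) Summation.** Combining these bounds with (13) and Lemma 3,
$$R\le\Gamma K\psi(z_0)+(H+M)Kz_0+HK\sqrt{z_0}.$$
Here $Mz_0=\Gamma\psi(z_0)$ and $z_0\le\sqrt{z_0}\le\psi(z_0)$. Hence
$$R\le2(\Gamma+H)K\psi(z_0)\le98H^{3/2}q^{-1}K\psi(z_0).\qquad∎$$

## Appendix F: Proof of Theorem 3

We hide a sign vector behind a run of $m$ identical outcomes. The testing step is the standard hypercube argument for linear bandits [16, Chapter 24].

**(i) The known part of the MDP.** Put $d'=d-3\ge d/4$ and $\bar c=\Delta$. Outcomes are independent of the actions and of each other. Their law $P_0$ satisfies $P_0(1)=q=\min_wP_0(w)$. For example, take two outcomes, or the uniform law when $1/q$ is an integer. The observation noise is standard Gaussian.

The first action chooses a slack $y_1\in[0,1]$ and a vector $v\in\{-1,1\}^{d'}$, which stays fixed during the episode. Each later action requests a slack, and $y_h$ is the projection of the request onto
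$$[y_{h-1},\ \min\{1,\lambda y_{h-1}\}].$$
The state records the earlier actions and outcomes of the episode. The reward is $1-y_h$.

Let $E_h=\mathbf 1\{w_1=\dots=w_{h-1}=1\}$, with $E_1=1$. Define
$$\phi_h=\frac12\Big(P_0(w_h),\ \Delta(1-y_h)\,b_h\Big),\qquad b_h=\Big(1,\ \frac{\delta^{h-1}E_h}3,\ \frac{\delta^{h-1}E_h}3\frac v{\sqrt{d'}}\Big)\in\mathbb R^{d-1}.$$
Then $\|\phi_h\|_2\le1$, and $\mu_h=(2,0,\dots,0)$ gives the stated transition probabilities.

**(ii) The unknown part.** Fix an integer $0\le m\le H-1$ with $n(q\delta^2)^m\ge1$. The choice $m=0$ is always allowed. Put
$$\alpha=\frac1{40\sqrt{nq^m}}\le\frac{\delta^m}{40},\qquad\eta=\frac{3\alpha}{\delta^m}\le\frac3{40}.$$
The instances are indexed by $\xi\in\{-1,1\}^{d'}$, with
$$\gamma_{m+1}=2\big(0,1,\eta,-\eta\xi/\sqrt{d'}\big),\qquad\gamma_h=2(0,1,0,\dots,0)\quad(h\ne m+1).$$
These vectors have norm at most $3$. Let $\rho(v,\xi)$ be the fraction of coordinates in which $v$ and $\xi$ differ. Then $c_h=\Delta(1-y_h)$ for $h\ne m+1$, and
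$$c_{m+1}=\Delta(1-y_{m+1})\big(1+2\alpha E_{m+1}\rho(v,\xi)\big).\tag{15}$$
All safety values lie in $[0,1]$.

We now check the assumptions.

- The policy $y\equiv1$ has feature $(P_0(w_h)/2,0,\dots,0)$ and safety value $0$. This gives Assumption 1.
- The policy $y\equiv0$, $v=\xi$ is safe and has value $H$, so we take it as $\pi^*$. Choosing $y_h=\epsilon_h$ and $v=\xi$ gives Assumption 2.
- Any two words satisfy $L\|x_h^{\pi^*}(\mathbf w)-x_h^{\pi^*}(\mathbf w')\|_2\le\Delta\delta^{h-1}/\sqrt2$. This gives Assumption 3.

If $P_0$ is uniform, all successors of a state-action pair have the same feature. The spread term subtracted in the definition of $\Delta_c$ in [1] is then zero, so $\Delta_c=\Delta$.

**(iii) The sign vector cannot be learned.** Flipping one coordinate of $\xi$ changes only the mean of the observation at step $m+1$, by at most $2\Delta\alpha E_{m+1}/d'$. In each episode, $E_{m+1}=1$ with probability $q^m$. By the chain rule, the KL divergence between the two laws of the entire interaction is at most
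$$Kq^m\frac{2\Delta^2\alpha^2}{d'^2}\le32nq^m\alpha^2=\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $1/10$.

Draw $\xi$ uniformly, and let $\rho_k=\rho(v^k,\xi)$, where $v^k$ is the vector chosen in episode $k$. Each coordinate of $v^k$ is wrong with probability at least $(1-1/10)/2$. Hence
$$\mathbb E\rho_k\ge0.45\quad\text{for every }k.\tag{16}$$

**(iv) A safe algorithm must reserve slack.** Call episode $k$ *exposed* if
$$(1-\lambda^my_1^k)(1+2\alpha\rho_k)>1,$$
and let $N$ be the number of exposed episodes. Given $\xi$, the first action determines whether an episode is exposed. Since $y_{m+1}\le\lambda^my_1$, (15) shows that an exposed episode violates (1) whenever $E_{m+1}=1$. This event has conditional probability $q^m$. Therefore
$$\Pr(N\ge j\text{ and no violation occurs})\le(1-q^m)^j.$$
A violation occurs with probability at most $1/4$, and $q^{-m}\le n\le K/64$. Summing over $j\ge1$ gives
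$$\mathbb EN\le K/4+q^{-m}\le K/4+K/64.\tag{17}$$

In an episode that is not exposed,
$$\lambda^my_1^k\ge\frac{2\alpha\rho_k}{1+2\alpha\rho_k}\ge\alpha\rho_k.$$
Every episode has regret at least $Hy_1^k$, because the slack never decreases. Since $\rho_k\le1$, (16) and (17) give
$$\mathbb ER\ge H\lambda^{-m}\alpha\;\mathbb E\Big[\sum_k\rho_k-N\Big]\ge\frac{HK\lambda^{-m}\alpha}6=\frac{HK}{240}\,\frac{(q\lambda^2)^{-m/2}}{\sqrt n}.\tag{18}$$
This is an average over $\xi$, so it holds for at least one instance.

**(v) The choice of depth.** If $q\lambda^2\ge1$, take $m=0$. The last fraction in (18) is then $\psi(1/n)$.

Otherwise, let $m^*=\log n/\log(1/(q\delta^2))$ and take $m=\min\{H-1,\lfloor m^*\rfloor\}$. If $m=H-1$, the last fraction in (18) is $\kappa/\sqrt n\ge\psi(1/n)$. If $m<H-1$, then $m>m^*-1$, and $n^{-1/2}=(q\delta^2)^{m^*/2}$ gives
$$\frac{(q\lambda^2)^{-m/2}}{\sqrt n}\ge\sqrt{q\lambda^2}\,\Big(\frac\delta\lambda\Big)^{m^*}\ge\sqrt q\;n^{-\theta}\ge\sqrt q\,\psi(1/n).\qquad∎$$

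## Appendix G: Proof of Theorem 4

Appendix E uses Assumptions 2 and 3 only through Lemmas 1 and 2. Condition (b) is the conclusion of Lemma 1, so it suffices to prove the conclusion of Lemma 2 with $\delta=1$.

Fix an episode and work on $\mathcal E$. The schedules form a nonempty compact convex subset of a finite-dimensional space. Given a schedule $\epsilon$, let $e_t(\mathbf w)$ be the value of $u_t^k$ on branch $\mathbf w$ of $\pi^\epsilon$, and apply (9) to obtain a new schedule. By (c), this map is continuous. By Brouwer's theorem it has a fixed point $\epsilon$.

At the fixed point, $u_h\le\epsilon_h$ on every branch. If $u_h=1$, then $\epsilon_h=1$, and (c) gives $u_h=0$, a contradiction. So the truncation in the definition of $u_h$ is inactive. By (a) and (6),
$$\tilde c_h^k\le\bar c-\Delta\epsilon_h+\Delta u_h\le\bar c,$$
and $\pi^\epsilon$ is certified.

Let $(t,\mathbf w')$ attain the maximum defining $g_i$, and let $m=t-i$. Given $\mathbf w_{<i}$, the outcomes follow $\mathbf w'$ through step $t$ with probability at least $q^{m+1}$. On that event, $u_t=\lambda^mg_i\le1$. Hence $I_i\ge q^{m+1}\lambda^{2m}g_i^2$, and (12) holds with $\ell=m$ and $\delta=1$. This proves (10), and part (iii) of Appendix C completes the proof. ∎
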